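# Hamiltonian Monte Carlo Without the Metropolis Test: A Sharp Energy-Error Bound for Arbitrary Targets and the Price of Automatic Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robnik, Cohn-Gordon and Seljak proposed to tune unadjusted Hamiltonian Monte Carlo (HMC) by its energy error variance per dimension, and analyzed this rule for Gaussians. We prove three results on what the energy error guarantees in general.

First, on every target, without smoothness or convexity assumptions, any absolutely continuous stationary law has squared total variation bias at most $\tau\,\mathbb E[\Delta^2]/8$. Here $\Delta$ is the energy error of one trajectory and $\tau$ is the relaxation time of the Metropolis-adjusted chain. Gaussians asymptotically attain the accompanying bound on expectations. The result extends to finite runs, and it is dimension-free for products of identical factors.

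Second, the per-dimension rule fails on smooth targets with an uncertain common scale. For trajectories of a short fixed length, the covariance error can exceed any prescribed constant while the diagnostic tends to zero. From a certain warm start, unadjusted HMC with short trajectories needs $\Omega(d^{3/2})$ gradients, whereas adjusted HMC needs $\widetilde O(d^{5/4})$.

Third, consider well-conditioned product targets in which one unidentified factor may have unknown smoothness. Every algorithm that estimates each second moment to 10% on this class needs $\Omega((d/\log d)^{1/4})$ queries, even when no such factor is present. A budget of $O(d^{1/4})$ suffices.

## 1. Introduction

Many computations in statistics and physics reduce to an expectation $\mathbb E_p[g]$ under a density $p\propto e^{-\mathcal L}$ on $\mathbb R^d$, where $\mathcal L$ and $\nabla\mathcal L$ can be evaluated. HMC explores $p$ with leapfrog trajectories of step size $\epsilon$. A Metropolis test removes the discretization bias, but on product targets it forces $\epsilon$ to shrink like $d^{-1/4}$ (Beskos et al., 2013). Without the test the step can stay fixed, provided that the bias can be monitored.

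**Bias and energy error.** Robnik et al. (2024) monitor it through the energy error variance per dimension (EEVPD). They relate EEVPD to the bias for Gaussians and find numerically that the standard Gaussian is usually the worst case. Two hierarchical benchmarks are exceptions. Their Brownian motion model violates the Gaussian bound, and their stochastic volatility model needs a far smaller tolerance than the default.

This raises three questions. What does the energy error guarantee on an arbitrary target? What can go wrong in a hierarchical model? Could another tuning scheme be both reliable and dimension-free?

**Illustrative example.** Let $x=\sigma z$, where $z\sim\mathcal N(0,I_d)$ and $\log\sigma$ is uniform on an interval. Leapfrog inflates the variance of each coordinate by a relative amount of order $\epsilon^2$. For fixed $\sigma$ this is harmless.

When $\sigma$ is uncertain, all $d$ coordinates report the inflation as evidence for a larger scale. Heuristically, this tilts the log density of the scale by $d\epsilon^2$, whereas a high acceptance rate only requires $d\epsilon^4\ll1$. For $d^{-1/2}\ll\epsilon\ll d^{-1/4}$, the integration then looks accurate while the answer is wrong.

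**Our contributions.** Section 4 proves an inequality between energy error and bias for every target. It confirms that the Gaussian is the worst case, once the energy error is weighted by a relaxation time.

Section 5 makes a version of the example rigorous. With short trajectories, both EEVPD and the step-halving diagnostic miss a large bias, and the Metropolis test makes HMC polynomially faster.

Section 6 gives nearly matching bounds on the cost of a per-parameter guarantee when the smoothness of one factor is unknown. The lower bound covers all algorithms, biased or not.

## 2. Related Work

A priori bias bounds for unadjusted samplers assume smoothness together with contraction or a functional inequality. See Durmus and Eberle (2021), Bou-Rabee et al. (2026) and, for marginals, Chen et al. (2026). Bou-Rabee and Owhadi (2010) bound long-run error through energy error under regularity and ergodicity assumptions. Sivak et al. (2013) interpret energy error as work and use it to estimate and correct bias.

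Classical perturbation bounds multiply a one-step discrepancy by a mixing time (Mitrophanov, 2005; Rudolf and Schweizer, 2018). Our bound has the square root of a relaxation time. It needs only an average along the chain that is actually run.

Its closest ancestor is the Fisher information estimate of Bogachev and Röckner (1995) for diffusions with a perturbed drift. Splitting log transition ratios into a gradient and a circulation is familiar in stochastic thermodynamics (Kaiser et al., 2018). Our finite-run statement follows the local stationarity viewpoint of Balasubramanian et al. (2022) and Liu et al. (2024). The spurious force in Section 5 resembles the entropic force of Fixman (1974).

Lee et al. (2021) prove polynomial lower bounds for particular Metropolized algorithms. When the target is promised to be well conditioned, unrestricted sampling has superpolylogarithmic but subpolynomial query complexity (Zhou and Suzuki, 2026; OpenAI, 2026). Section 6 shows that withdrawing the promise for one coordinate creates a polynomial cost. Its proof combines random bump constructions from quadrature with an information argument like those for adaptive sparse recovery (Price and Woodruff, 2013).

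## 3. Measuring Bias and Energy Error

**Samplers.** We use the involution form of a Metropolis proposal (Tierney, 1998). At state $x$, draw auxiliary variables $\omega\sim\nu(x,\cdot)$ and compute $(x',\omega')=\Phi(x,\omega)$, where $\Phi\circ\Phi$ is the identity. Put $\Pi=p\otimes\nu$. The energy error is a finite function $\Delta$ such that

$$
\mathbb E_\Pi[h\circ\Phi]=\mathbb E_\Pi[h\,e^{-\Delta}]\quad\text{for all }h\ge0 .\tag{1}
$$

In particular $\Delta\circ\Phi=-\Delta$ almost everywhere. The unadjusted kernel $K$ always moves to $x'$. The adjusted kernel $M$ moves there with probability $1\wedge e^{-\Delta}$.

For HMC, $\omega=u\sim\mathcal N(0,I)$, and $\Phi$ consists of $n$ velocity Verlet steps and a momentum flip. Then $\Delta$ is the change of $\mathcal L(x)+|u|^2/2$ over the trajectory, whose length is $T=n\epsilon$.

Equation (1) also holds for Langevin and microcanonical trajectories (Riou-Durand and Vogrinc, 2022; Robnik et al., 2025). It continues to hold if trajectories with $|\Delta|$ above a threshold are replaced by the identity.

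**Relaxation time.** The kernel $M$ is reversible, with Dirichlet form

$$
\mathcal E(g)=\tfrac12\,\mathbb E_\Pi\big[(1\wedge e^{-\Delta})(g(x')-g(x))^2\big].
$$

Its relaxation time $\tau\in(0,\infty]$ is the least constant such that $\mathrm{Var}_p[g]\le\tau\mathcal E(g)$ for all $g\in L^2(p)$.

**Output law.** An unadjusted chain need not have a stationary law, so we allow two choices of $\mu$.

- *Stationary:* $\mu K=\mu$ and $\mu\ll p$. Set $\eta=0$.
- *Finite run:* $\mu$ is the law of the chain started from $\mu_0$, after an independent geometric number of transitions in $\{0,1,\dots\}$ with mean $N$. Set $\eta=\mathrm{KL}(\mu_0\|p)/N$, assumed finite.

In Section 4, an expectation without a subscript is over $x\sim\mu$ and $\omega\sim\nu(x,\cdot)$.

**Summary statistics.** Following Robnik et al. (2024), the covariance error of a stationary law $\tilde p$ is given by

$$b_{\rm cov}^2=d^{-1}\mathrm{Tr}\,(I-\Sigma_p^{-1}\Sigma_{\tilde p})^2 .$$

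EEVPD is $d^{-1}$ times the variance of the energy error of a single Verlet step from $\tilde p\otimes\mathcal N(0,I)$.

## 4. Analytic Results for Arbitrary Distributions

The energy error first controls how much the density of $\mu$ varies across one transition.

**Lemma 4.1.** *For every target and sampler satisfying (1), and either choice of $\mu$,*

$$
\mathcal E\Big(\sqrt{d\mu/dp}\Big)\le\delta:=\tfrac18\,\mathbb E[\Delta^2]+\tfrac12\eta .
$$

The main result follows from this estimate.

**Theorem 4.2.** *In the setting of Lemma 4.1:*

1. *For every $k\ge1$, $\ \mathrm{TV}(\mu M^k,\mu)^2\le2k\delta$.*
2. *If $\tau<\infty$ and $\theta:=\tau\delta<1$, then $\mathrm{TV}(\mu,p)^2\le\theta$. Moreover, every $g\in L^2(p)\cap L^2(\mu)$ satisfies*

$$
\big|\mathbb E_\mu[g]-\mathbb E_p[g]\big|\le\big(\mathrm{sd}_p[g]+\mathrm{sd}_\mu[g]\big)\sqrt{\frac{\theta}{1-\theta}} .\tag{2}
$$

3. *The constant $1/8$ is optimal. For $p=\mathcal N(0,1)$, $g=x^2$ and stationary HMC with quarter-period trajectories, the ratio of the two sides of (2) tends to one as $\epsilon\to0$.*

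Part 1 needs no mixing assumption. Turning the Metropolis test back on does not appreciably change the output law for about $1/\delta$ transitions. Any remaining bias is therefore one that the adjusted sampler would also be slow to remove.

The bound becomes dimension-free on products, whatever the shape of the factor.

**Corollary 4.3.** *Run HMC with fixed $\epsilon,n$ on $p=q^{\otimes B}$. Let $\mu=\tilde q^{\otimes B}$, where $\tilde q\ll q$ is stationary for HMC on one factor. Let $\tau_q<\infty$ be the adjusted relaxation time of that factor. Then part 2 holds for the marginal of each factor, with*

$$
\theta=\frac{\tau_q}{8}\left[\frac{\mathrm{Var}[\Delta]}{B}+\Big(\frac{\mathbb E[\Delta]}{B}\Big)^2\right],
$$

*provided that $\theta<1$.*

**Persistent momentum.** Langevin samplers are often run without full refreshment. In that case, include the momentum in the state $x$ and in $p$, and let $F$ be the momentum flip. The unadjusted kernel $K$ now moves $x$ to $Fx'$, where $\Phi$ may cover any fixed window of steps.

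Define an adjusted kernel $M^\circ$ as follows. With equal probabilities it proposes $Fx'$ or $(Fx)'$. It accepts using the energy error of that proposal, and otherwise stays in place.

**Proposition 4.4.** *The kernel $M^\circ$ is reversible. For persistent momentum, parts 1 and 2 of Theorem 4.2 hold with $M^\circ$ and its relaxation time, and with $\delta=\frac14\mathbb E[\Delta^2]+\mathbb E[\Delta]+\eta$.*

All proofs are in Appendix A.

## 5. Analytic Results for a Distribution with Uncertain Scale

We now show that EEVPD alone cannot bound the bias, even for smooth isotropic targets.

Fix $R\ge e^3$ and a smooth nondecreasing function $A$ on $[0,\infty)$ with

$$
A(s)=2s\ \ (s\le\tfrac14),\qquad A^{-1}(1)=[1,R],\qquad A(s)=s/R\ \ (s\ge2R).
$$

Define

$$
V(q)=\int_0^{|q|^2}\frac{A(s)}{2s}\,ds,\qquad \mathcal L(x)=d\,V(x/\sqrt d).\tag{3}
$$

The Hessian of $\mathcal L$ is bounded and Lipschitz, uniformly in $d$, and the tails are Gaussian.

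Put $s=|x|^2/d$. The log density of $\log s$ has derivative $\frac d2(1-A(s))$. Hence $\log s$ is asymptotically uniform on $[0,\log R]$, as in the illustrative example. The variance of each coordinate tends to $(R-1)/\log R$.

**Theorem 5.1.** *There are constants $T_0\in(0,1]$ and $c,C>0$, depending only on $A$, such that the following holds for large $d$. Run unadjusted HMC on (3) with any $\epsilon,n$ such that $T=n\epsilon\le T_0$.*

1. *The stationary law exists and is unique. Its covariance is $\tilde\sigma^2I$, where*
$$\tilde\sigma^2\ge R-\epsilon^2-C/(d\epsilon^2).$$
2. *Suppose $T\ge T_0/2$. Then $\mathrm{EEVPD}\le Cd\epsilon^6$. If also $\epsilon\to0$ and $d\epsilon^2\to\infty$, then $\tilde\sigma^2\to R$.*
3. *Start from $p(\,\cdot\mid s\ge R-1)$, whose density relative to $p$ is at most $C$. The unadjusted chain needs at least $cd^{3/2}$ gradients to come within total variation $1/4$ of $p$. Suitably tuned lazy Metropolis-adjusted HMC needs $\widetilde O(d^{5/4})$.*

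For $T\in[T_0/2,T_0]$ there are three consequences.

- If the step is tuned to any fixed positive EEVPD, then $\liminf b_{\rm cov}\ge\log R-1$. This can be made arbitrarily large by the choice of $R$.
- The same error occurs for $d^{-1/2}\ll\epsilon\ll d^{-1/6}$, where EEVPD tends to zero.
- In that range, the steps $\epsilon$ and $\epsilon/2$ give the same limiting variance at equal $T$. Comparing these two variances does not reveal the error.

## 6. The Cost of Automatic Tuning

A better diagnostic might detect the bias of Section 5. We next show that no diagnostic can give a per-parameter guarantee at dimension-free cost when smoothness is not known in advance.

Consider product targets

$$
\mathcal L(x)=\sum_{i=1}^d\big[x_i^2/2+f_i(x_i)\big],
$$

where each $f_i$ is smooth, vanishes on $(-\infty,0]$, is constant on $[1,\infty)$, and satisfies $|f_i|\le5$. Call a factor *tame* if $|f_i''|\le1/2$. Let $\mathcal P_0$ contain the targets whose factors are all tame, and $\mathcal P_1$ those with at most one exception.

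A *procedure* receives one exact sample from $p$ for free. It adaptively queries $(\mathcal L,\nabla\mathcal L)$, with unrestricted randomness and computation, and returns estimates $\hat m_i$ of $m_i=\mathbb E_p[x_i^2]$. It is *accurate* on $p$ if

$$
\mathbb P\big(|\hat m_i/m_i-1|\le0.1\big)\ge0.9\quad\text{for each }i .
$$

This covers tuning, sampling, diagnostics, reweighting and extrapolation in the step size.

On $\mathcal P_0$, unadjusted HMC is accurate with $O(1)$ queries. Its coordinates evolve independently in potentials with curvature in $[1/2,3/2]$, so the standard one-dimensional bounds apply.

**Theorem 6.1.** *There are absolute constants $c,C>0$ such that, for large $d$:*

1. *Every procedure that is accurate on all of $\mathcal P_1$ makes at least $c(d/\log d)^{1/4}$ queries in expectation on some target in $\mathcal P_0$. This holds even if a query returns derivatives of all orders.*
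2. *Some procedure is accurate on all of $\mathcal P_1$ with at most $Cd^{1/4}$ queries.*

The lower bound is paid on targets where a large step is in fact safe. It is the cost of establishing that safety, and it has the same exponent as the Metropolis test.

## 7. Limitations

Part 2 of Theorem 4.2 requires a bound on $\tau$, which a finite run cannot generally certify. Part 1 avoids $\tau$ but only gives a comparison with the adjusted chain. We obtain a dimension-free bound only for products. For other targets, Theorem 4.2 is informative when the total energy error is small.

Theorem 5.1 concerns HMC with full refreshment and short trajectories. It suggests a mechanism for the hierarchical exceptions of Robnik et al. (2024), but we have not analyzed those benchmarks.

Theorem 6.1 uses one steep, nonconvex factor and asks for accuracy in each coordinate. It does not exclude dimension-free guarantees for an average over coordinates.

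## 8. Conclusions

Weighted by a relaxation time, the energy error bounds the bias without any regularity assumption on the target, and Gaussians are asymptotically extremal. Dividing its variance by the dimension is justified for products but can fail when coordinates share an uncertain scale. On such targets the Metropolis test can reduce the cost of sampling. If every parameter must be accurate and the smoothness of even one factor is unknown, a cost of about $d^{1/4}$ remains with or without the test.

## A. Proofs

### A.1. Lemma 4.1: the Dirichlet form

Assume $\mathbb E[\Delta^2]<\infty$, since otherwise there is nothing to prove. Equation (1) implies $pK\ll p$, so $\mu\ll p$ for a finite run as well. Write $\rho=d\mu/dp$ and $\psi=\sqrt\rho$.

For a finite run,

$$
(N+1)\mu=\mu_0+N\mu K.\tag{4}
$$

Thus $\mu K\ll\mu$ in both cases. Consequently $\rho(x)>0$ implies $\rho(x')>0$, for $\Pi$-almost every $(x,\omega)$. The converse follows because $\Phi$ preserves null sets. On this invariant set define

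$$
a=\log\rho(x')-\log\rho(x),\qquad \sigma=\Delta-a .
$$

Both functions are odd under $\Phi$, and (1) becomes

$$
\mathbb E[h\circ\Phi]=\mathbb E[h\,e^{-\sigma}].\tag{5}
$$

**Step 1: $a$ is integrable and $\mathbb E[a]\ge-\eta$.** By (5), $\mathbb E[e^{-\sigma}]\le1$. Hence $a_+\le|\Delta|+\sigma_-$ is integrable.

Let $f_L$ be $\log\rho$ clipped to $[-L,L]$, and put $a_L=f_L(x')-f_L(x)$. The positive and negative parts of $a_L$ increase to those of $a$. In the stationary case $\mathbb E[a_L]=0$.

For a finite run, (4) gives

$$\mathbb E[a_L]=\big(\mathbb E_\mu[f_L]-\mathbb E_{\mu_0}[f_L]\big)/N .$$

Here $\mathbb E_\mu[f_L]\to\mathrm{KL}(\mu\|p)\ge0$. The variational inequality for entropy gives

$$
\mathbb E_{\mu_0}[f_L]\le\mathrm{KL}(\mu_0\|p)+\log\mathbb E_p[e^{f_L}]\le\mathrm{KL}(\mu_0\|p)+\log(1+e^{-L}).
$$

Monotone convergence proves the claim.

**Step 2: symmetrization.** Apply (5) to $a(1+\tanh(\sigma/2))$, and use $e^{-\sigma}(1+\tanh(\sigma/2))=1-\tanh(\sigma/2)$. This shows that $\mathbb E[a(1-\tanh(\sigma/2))]$ equals its own negative. Therefore

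$$
\mathbb E[a\tanh(\sigma/2)]=\mathbb E[a]\ge-\eta .\tag{6}
$$

If $h\ge0$ is even under $\Phi$, applying (5) to $h/\cosh(\sigma/2)$ gives

$$
\mathbb E\Big[\frac{h}{\cosh(\sigma/2)}\Big]=\mathbb E\Big[\frac{h}{\cosh(\sigma/2)}\cdot\frac{1+e^{-\sigma}}2\Big]=\mathbb E[h\,e^{-\sigma/2}].
$$

Since $1\wedge e^{-\Delta}=e^{-\Delta/2-|\Delta|/2}$, we obtain

$$
\mathcal E(\psi)=\mathbb E\big[e^{-\sigma/2}e^{-|\Delta|/2}(\cosh(a/2)-1)\big]
=\mathbb E\left[\frac{\cosh(a/2)-1}{e^{|\Delta|/2}\cosh(\sigma/2)}\right].
$$

The denominator is at least $\cosh(a/2)$, because $|a|\le|\sigma|+|\Delta|$. Thus

$$
\mathcal E(\psi)\le\mathbb E[1-\operatorname{sech}(a/2)]\le\mathbb E\big[\min(a^2/8,1)\big].\tag{7}
$$

**Step 3: a scalar inequality.** We claim that for all real $\alpha,\beta$,

$$
\min(\alpha^2/2,1)\le\tfrac12(\alpha+\beta)^2-\alpha\tanh\beta .\tag{8}
$$

For $r>0$ and $t=\tanh r$, the series for $\operatorname{artanh}$ gives

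$$
\frac r{t^2}\ge\frac1t+\frac t3+\frac{t^3}5\ge(2-t)+\frac t3+\frac{3t-2}5>\frac32 .
$$

Integrating $\tanh^2r\le2r/3$ yields $|\beta-\tanh\beta|\le\beta^2/3$.

By symmetry, assume $\alpha\ge0$. The right side of (8) equals

$$\tfrac12\alpha^2+\tfrac12\beta^2+\alpha(\beta-\tanh\beta).$$

This is at least $\alpha^2/2$ if $\beta\ge0$ or $\alpha\le3/2$.

In the remaining case, $\alpha>3/2$ and $\beta=-r<0$, and the right side is $\frac12(\alpha-r)^2+\alpha\tanh r$. For $r\le3/2$, this is at least its value at $\alpha=3/2$, hence at least $9/8$. For $r>3/2$, it exceeds $\frac32\tanh\frac32>1$. This proves (8).

Finally take $\alpha=a/2$ and $\beta=\sigma/2$. Equations (6)–(8) give $\mathcal E(\psi)\le\mathbb E[\Delta^2]/8+\eta/2$. ∎

### A.2. Theorem 4.2 and Corollary 4.3: bias bounds

Two laws with Hellinger affinity $\mathcal A$ satisfy $\m athrm{TV}^2\le1-\mathcal A^2$.

**Part 1.** By reversibility, $\mu M^k$ has density $M^k\rho$. Jensen's inequality gives $\sqrt{M^k\rho}\ge M^k\psi$. Its affinity with $\mu$ is therefore at least

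$$
\langle\psi,M^k\psi\rangle_p\ge1-k\mathcal E(\psi).
$$

Here we used the spectral theorem and $\lambda^k\ge1-k(1-\lambda)$ on $[-1,1]$. Lemma 4.1 and $1-\mathcal A^2\le2(1-\mathcal A)$ give the claim.

**Part 2.** The affinity of $\mu$ and $p$ is $\mathcal A=\mathbb E_p[\psi]$, so

$$1-\mathcal A^2=\mathrm{Var}_p[\psi]\le\theta .$$

Also $\mathbb E_\mu[1/\psi]=\mathcal A$ and $\mathbb E_\mu[1/\psi^2]\le1$, so $\mathrm{Var}_\mu[1/\psi]\le\theta$. Now apply Cauchy–Schwarz to the identity

$$
\mathcal A\,\big(\mathbb E_\mu[g]-\mathbb E_p[g]\big)=\mathrm{Cov}_p[g,\psi]-\mathrm{Cov}_\mu[g,1/\psi].
$$

This proves (2). The passage from affinity to moments is equivalent to the inequality of Nishiyama (2020).

**Part 3.** Take $\epsilon=2\sin(\pi/(4n))$, and put $\alpha^2=1+b=(1-\epsilon^2/4)^{-1}$. The $n$ Verlet steps map $(x,u)$ to $(\alpha u,-x/\alpha)$. Hence $\mu=\mathcal N(0,\alpha^2)$, the bias of $x^2$ is $b$, and

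$$
\Delta=\tfrac b2\,(u^2-x^2/\alpha^2),\qquad\mathbb E[\Delta^2]=b^2 .
$$

The adjusted chain is the independence sampler with proposal $\mu$. Since $p\le\alpha\mu$, it satisfies $M(x,\cdot)\ge p/\alpha$, and so $\tau\le\alpha$.

The standard deviations in (2) sum to $\sqrt2(1+\alpha^2)$. The right side of (2) is therefore at most $b(1+o(1))$. ∎

**Corollary 4.3.** The factors evolve independently, so $\Delta$ is a sum of $B$ independent copies of the one-factor error. The bracket in the corollary is exactly the second moment of that error. Apply part 2 to one factor. ∎

### A.3. Proposition 4.4: persistent momentum

The measure $(1\wedge e^{-\Delta})\Pi$ is invariant under $\Phi$, and $F$ preserves $p$. The accepted transitions of $M^\circ$ are an equal mixture of the pairs $(x,Fx')$ and $(Fx,x')$ under this measure. Applying $\Phi$ to the second pair gives the transpose of the first.

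Thus $M^\circ$ is reversible, and

$$
\mathcal E^\circ(\psi)=\tfrac12\mathbb E_\Pi\big[(1\wedge e^{-\Delta})(\psi(y)-\psi(x))^2\big],\qquad y=Fx' .
$$

By (1), $Q=\rho(y)e^{-\Delta}\Pi$ is a probability measure. Step 1 of A.1 applies to $a=\log\rho(y)-\log\rho(x)$, because $\mathbb E[e^{a-\Delta}]\le1$. It gives

$$\mathrm{KL}(\rho(x)\Pi\,\|\,Q)=\mathbb E[\Delta-a]\le\mathbb E[\Delta]+\eta .$$

Checking the two signs of $\Delta$ separately shows that

$$
(1\wedge e^{-\Delta/2})\,|\psi(y)-\psi(x)|\le|e^{-\Delta/2}\psi(y)-\psi(x)|+\psi(x)|\Delta|/2 .
$$

The squared $L^2(\Pi)$ norm of the first term on the right is a squared Hellinger distance, so it is at most the relative entropy above. Hence

$$\mathcal E^\circ(\psi)\le\mathbb E[\Delta]+\eta+\mathbb E[\Delta^2]/4 .$$

Parts 1 and 2 follow as in A.2. ∎

### A.4. Theorem 5.1: uncertain scale

Constants in this subsection depend only on $A$, and $T_0$ is chosen sufficiently small.

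In the variables $q=x/\sqrt d$ and $v=u/\sqrt d$, the integrator is Verlet for $V$, with $\nabla V(q)=A(s)q/s$. The function $A(s)/s$ is constant near zero and near infinity. Thus the second and third derivatives of $V$ have bounded operator norms, and $\nabla V(q)=q/R+O(1)$.

The positions satisfy

$$
q_j=q_0+j\epsilon v-\sum_{i<j}w_{ji}\nabla V(q_i),\qquad w_{ji}\ge0,\quad\sum_iw_{ji}=(j\epsilon)^2/2 .
$$

This formula and its derivatives give, for $j\le n$,

$$
|q_j-q_0|\le CT(|v|+T|q_0|),\qquad\partial_vq_n=TI+O(T^3),\qquad\partial_v^2q_n=O(T^4).\tag{9}
$$

Substituting $\nabla V(q_i)=q_0/R+O(1+|q_i-q_0|)$ also gives

$$
|q_n|\le(1-cT^2)|q_0|+C(1+|v|).
$$

The chain is Feller, so a stationary law exists and has all moments. For $T\ge T_0/2$, each moment of $|q|$ is bounded uniformly in $d$ and $\epsilon$.

By (9), $v\mapsto q_n$ is a diffeomorphism, so the transition density is positive. The stationary law is therefore unique, and hence rotation invariant. In particular $\tilde\sigma^2=\mathbb E_{\tilde p}[s]$.

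**Step 1: Verlet pushes a typical orbit outward.** Consider the planar orbit with $q_0=(\sqrt{s_0},0)$ and $v_0=(0,1)$. Put $s_j=|q_j|^2$. We show that

$$
s_n\ge\min(s_0,R)+\kappa,\qquad\kappa=c\epsilon^2T^2 .\tag{10}
$$

Since $q_{j\pm1}=q_j\pm\epsilon v_j-\frac{\epsilon^2}2\nabla V(q_j)$, we have $s_{-1}=s_1$ and

$$
s_{j+1}-2s_j+s_{j-1}=2\epsilon^2\Big(|v_j|^2-A(s_j)+\frac{\epsilon^2A(s_j)^2}{4s_j}\Big).\tag{11}
$$

If $s_0\le1/4$, then $|v_j|^2\ge1-CT$ and $A(s_j)\le1/2+CT$. The right side of (11) is at least $\epsilon^2/2$, which implies (10).

For $s_0\ge1/4$, put $\lambda=\min(s_0,R)$ and $y_j=s_j-\lambda$. Verlet conserves angular momentum for a central force, so $|v_j|^2\ge s_0/s_j$. Whenever $y_j\ge0$, it follows that

$$
|v_j|^2\ge1-4y_j,\qquad A(s_j)\le1+Cy_j,\qquad A(s_j)^2/s_j\ge c .
$$

Thus, for a constant $\Omega$ and $2\cos\vartheta=2-\epsilon^2\Omega^2$,

$$
r_j:=y_{j+1}-2y_j\cos\vartheta+y_{j-1}\ge c\epsilon^4\qquad\text{whenever }y_j\ge0 .
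$$

Solving the recurrence gives

$$
y_j=y_0\cos(j\vartheta)+\frac{r_0}2\frac{\sin(j\vartheta)}{\sin\vartheta}+\sum_{1\le i<j}r_i\frac{\sin((j-i)\vartheta)}{\sin\vartheta}.
$$

For small $T_0$ we have $n\vartheta\le\pi/2$. Then $\sin(k\vartheta)/\sin\vartheta\ge2k/\pi$ for $k\le n$. Induction yields $y_j\ge c\epsilon^4j^2$, proving (10). We decrease $c$ so that $\kappa\le\min(\epsilon^2,1/R)$.

**Step 2: momentum fluctuations cost $O(T^2/d)$.** Let $\Psi(s)=(R-s)_+^2$. By rotation invariance, a random transition reduces to a planar one with $v=(0,1)+e$. Gaussian and chi moments give

$$
\mathbb E[e_1]=0,\qquad|\mathbb E[e_2]|\le C/d,\qquad\mathbb E|e|^2\le C/d .
$$

The function $q\mapsto\Psi(|q|^2)$ has a bounded, Lipschitz gradient. By (9), the gradient of $\Gamma(v)=\Psi(|q_n|^2)$ is $CT^2$-Lipschitz.

At $v=(0,1)$ we also have $|\partial_{v_2}\Gamma|\le CT^2$. Indeed, this derivative vanishes unless $|q_n|\le\sqrt R$. In that case $|q_0|\le C$, and (9) gives $q_n\cdot\partial_{v_2}q_n=O(T^2)$.

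Taylor expansion and (10) now imply

$$
\mathbb E[\Psi(s')\mid s]\le\Psi(s)-\kappa\,(R-s-\kappa)_++CT^2/d .\tag{12}
$$

**Part 1.** Averaging (12) over $\tilde p$ gives $\mathbb E_{\tilde p}(R-s-\kappa)_+\le C/(d\epsilon^2)$. This implies the stated variance bound.

**Part 2.** The energy error of one step is $d$ times

$$
V(q_1)-V(q_0)-\tfrac12(q_1-q_0)\cdot\big(\nabla V(q_0)+\nabla V(q_1)\big)+\tfrac{\epsilon^2}8\big(|\nabla V(q_1)|^2-|\nabla V(q_0)|^2\big).
$$

This expression is at most $C\epsilon^3(1+|q_0|+|v|)^3$ in absolute value. The moment bounds give $\mathrm{EEVPD}\le Cd\epsilon^6$.

Now let $\epsilon\to0$ and $d\epsilon^2\to\infty$. Pass to a subsequence along which $T$ and the stationary law of $s$ converge. By the proof of part 1, the limit law is supported on $[R,\infty)$. It is invariant under the continuous map $S:s_0\mapsto s(T)$ defined by the exact planar orbit with $v_0=(0,1)$.

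The radius of that orbit solves

$$
\ddot r=s_0/r^3-A(r^2)/r,\qquad\dot r(0)=0 .
$$

For $s_0=R$ it is constant. For $s_0>R$ the initial acceleration is negative. The acceleration is uniformly Lipschitz on $r\ge\sqrt{s_0}/2$, where the orbit remains for time $T_0$. For small $T_0$ it therefore keeps its sign, and $S(s_0)<s_0$.

Invariance of the finite mean forces the limit law to be concentrated at $R$. Uniform integrability gives $\tilde\sigma^2\to R$.

**Part 3, unadjusted chain.** The event $\{s\ge R-1\}$ has positive limiting probability under $p$, which gives the density bound.

Let $\Psi_k$ be the expectation of $\Psi$ after $k$ transitions. Then $\Psi_0\le1$. Equation (12), together with $(R-s-\kappa)_+\ge\Psi(s)/R-\kappa$, gives both

$$
\Psi_k\le1+CkT^2/d\qquad\text{and}\qquad\Psi_k\le2+C/(d\epsilon^2).
$$

For large $d$ we have $p(s\le R/2)\ge3/4$. A law within total variation $1/4$ of $p$ therefore has $\Psi_k\ge R^2/8>3$.

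This forces $k\ge cd/T^2$ and $\epsilon\le Cd^{-1/2}$. The number of gradients is at least $kT/\epsilon\ge cd^{3/2}$.

**Part 3, adjusted chain.** We use the following result of Chen and Gatmiry (2023), also summarized by Oberdörster (2026, Remark 2).

*Suppose that $\|\nabla^2\mathcal L\|\le L$, that the Hessian is $L_H$-Lipschitz in Frobenius norm, and that $p$ has Cheeger constant $\mathsf h$. From an initial law with bounded density relative to $p$, suitably tuned lazy adjusted HMC reaches any fixed total variation accuracy with $\widetilde O\big((L+L_H^{2/3})\,\mathsf h^{-2}d^{1/4}\big)$ gradients.*

Here $L\le C$. Also $L_H\le C$, because $\nabla^3\mathcal L$ has operator norm at most $C/\sqrt d$. It remains to prove $\mathsf h\ge c/\sqrt d$. Equivalently, we need an $L^1$ Poincaré inequality with constant $C$ in the variable $q$.

The variable $\log s$ is log-concave with bounded variance, so its Cheeger constant is bounded below (Bobkov, 1999). Let $H$ be the distribution function of $r=|q|$. Changing variables gives $\min(H,1-H)\le CH'$ for $r\le2\sqrt R$. For larger $r$ the same inequality holds, because $(\log H')'\le-c$. Hence the law of $r$ satisfies an $L^1$ Poincaré inequality with constant $C$.

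Write $q=r\omega$, where $\omega$ is uniform on the sphere and independent of $r$. For a test function $g$, put

$$\bar g(\omega)=\mathbb E\big[g(r\omega)\mid\omega,\ r\le\sqrt R\big].$$

The event $\{r\le\sqrt R\}$ has probability at least $1/2$. The radial inequality therefore gives $\mathbb E|g-\bar g|\le C\,\mathbb E|\nabla g|$. The spherical inequality gives

$$\mathbb E|\bar g-\mathbb E\bar g|\le C\,\mathbb E|\nabla_\omega\bar g|\le C\,\mathbb E|\nabla g| .$$

Adding them completes the proof. ∎

### A.5. Theorem 6.1: lower bound

We hide one steep step among many small random ones. Gradients rarely land on it, and the small steps mask its contribution to the function values.

**Construction.** Divide $[1/2,1)$ into $J=\lfloor c_0(d/\log d)^{1/4}\rfloor$ equal half-open cells. For each cell choose a smooth function that increases from 0 to 1 within its interior, with second derivative bounded by $CJ^2$.

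For $b=(i,j)$, let $h_b(x)$ be the function for cell $j$, evaluated at $x_i$. Collect these into $h(x)\in[0,1]^{dJ}$, and set

$$
\mathcal L_\xi(x)=|x|^2/2+d^{-1/2}\,\xi\cdot h(x).
$$

We compare three experiments, in which $X$ is the free sample.

- Under $\mathbb P_0$, the pair $(X,\xi)$ has density proportional to $e^{-|\xi|^2/2-\mathcal L_\xi(x)}$. The oracle is $\mathcal L_\xi$.
- Under $\mathbb P_b$, that density is reweighted by $e^{-4h_b(x)}$. The oracle is $\mathcal L_\xi+4h_b=\mathcal L_{\xi+4\sqrt d\,e_b}$.
- Under $\mathbb P_b'$, the pair $(X,\xi)$ is drawn as in $\mathbb P_0$, and the oracle is that of $\mathbb P_b$.

In the first two experiments, $X$ given $\xi$ is an exact sample from the target. In all three, $\xi$ given $X$ has law $\mathcal N(-h(X)/\sqrt d,\,I)$.

Under $\mathbb P_0$, each coordinate of $X$ has density within a factor $e^{J/(2d)}$ of the standard Gaussian. Hence $\mathbb P_0(X_i\le1/2)>2/3$ for large $d$. Since $h_b$ vanishes on this event,

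$$
\mathbb P_b\le\tfrac32\,\mathbb P_b' .\tag{13}
$$

In every experiment, $\|\xi\|_\infty\le3\sqrt{\log d}$ with probability $1-o(1)$. On this event, for small $c_0$, the potential $\mathcal L_\xi$ belongs to $\mathcal P_0$ and $\mathcal L_\xi+4h_b$ belongs to $\mathcal P_1$. Moreover, the factors of $\mathcal L_\xi$ satisfy $\sup|f_i|=o(1)$, so its second moments are $1+o(1)$.

Let $G$ be the standard Gaussian distribution function, and let $t\in[1/2,1]$ lie in cell $j$. Adding $4h_b$ changes the second moment of coordinate $i$ to

$$
1-\frac{(1-e^{-4})\,t\,G'(t)}{G(t)+e^{-4}(1-G(t))}+o(1)<0.8 .
$$

The inequality uses $tG'(t)\ge0.176$ and $G(t)\le0.842$. Accuracy and (13) therefore imply

$$
\mathbb P_0(\hat m_i\ge0.89)\ge0.9-o(1),\qquad\mathbb P_b'(\hat m_i\ge0.89)\le0.4+o(1).\tag{14}
$$

**Information in the queries.** Write $\zeta$ for the coefficient vector of the oracle. At a query $z$, reveal $\zeta\cdot h(z)$. Also reveal $\zeta_{(i,j)}$ whenever $z_i$ lies in cell $j$, which is at most $d$ further numbers. These determine the potential and all its derivatives at $z$.

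Suppose the expected cost is at most $N_0$ on every target in $\mathcal P_0$. Stop the procedure after $N=\lceil100N_0\rceil$ queries. Under $\mathbb P_0$, this interrupts it with probability at most $0.01+o(1)$.

Let $\mathsf P$ be the orthogonal projection onto the span of all the revealed linear functionals. Call $b$ *exposed* if $|\mathsf Pe_b|^2>1/(64d)$. Exposure can only increase as queries are added.

Fix $b$, and additionally stop just before a query that would expose it. Condition on $X$ and the procedure's randomness. Each query reveals a Gaussian projection onto a new subspace, orthogonal to the previous ones. Its conditional means under $\mathbb P_0$ and $\mathbb P_b'$ differ by the projection of $4\sqrt d\,e_b$ onto that subspace.

By the chain rule, the relative entropy between the stopped transcripts is at most

$$
\tfrac12\cdot16d\cdot\frac1{64d}=\frac18 .
$$

By Pinsker's inequality, their total variation distance is at most $1/4$. Apply this to the event that the procedure finishes without being stopped and returns $\hat m_i\ge0.89$. Equation (14) gives

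$$
\mathbb P_0(b\text{ is exposed})\ge0.9-0.01-0.4-0.25-o(1)\ge1/5 .\tag{15}
$$

**Counting.** The range of $\mathsf P$ is spanned by at most $dN$ coordinate vectors and at most $N$ other vectors. Taking the trace, $|\mathsf Pe_b|^2$ sums to at most $N$ over the remaining coordinates.

At most $dN+64dN$ indices are therefore exposed. Summing (15) over the $dJ$ indices gives $N\ge J/325$, which proves part 1. ∎

### A.6. Theorem 6.1: upper bound

Let $J=\lceil d^{1/4}\rceil$. Divide $[0,1]$ into $J$ equal cells and draw an independent uniform point $t_j$ in each. Querying $(t_j,\dots,t_j)$ reveals $f_i'(t_j)$ for all $i$.

Integrate the resulting step functions from zero, taking the derivative to be zero outside $[0,1]$. Clip the results to $[-5,5]$ and call them $\hat f_i$. Put $\hat p_i\propto e^{-t^2/2-\hat f_i(t)}$ and $e_i=\hat f_i-f_i$.

For a tame factor no clipping occurs. The errors from complete cells are independent, centered and bounded by $J^{-2}$. An incomplete cell contributes at most $J^{-2}$. Thus, for every $t$,

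$$|e_i(t)|\le1/J,\qquad\mathbb E[e_i(t)^2]\le CJ^{-3}.$$

Since $p_i/\hat p_i=e^{e_i}/\mathbb E_{\hat p_i}[e^{e_i}]$ and $\hat p_i$ is at most a constant times the Gaussian density,

$$
\mathbb E[\chi^2(p_i\|\hat p_i)]\le CJ^{-3}.
$$

For the exceptional factor we only use $p_i/\hat p_i\le e^{20}$.

Partition the coordinates into at most $J$ blocks of size at most $J^3$. For each block, draw $n_0$ samples from $\prod_i\hat p_i$, setting the coordinates outside the block to zero. One query per sample gives its importance weight $\exp(\sum_ie_i(x_i))$. Estimate the second moments by self-normalized importance sampling.

Fix a block. By Markov's inequality, with probability at least $0.95$ the chi-squared divergences of its tame factors sum to at most $C$. On this event, the density ratio $w=\prod_ip_i/\hat p_i$ satisfies

$$\mathbb E_{\hat p}[w^2(1+x_i^4)]\le C$$

for every $i$ in the block. Also $m_i\ge e^{-10}$.

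For a sufficiently large constant $n_0$, Chebyshev's inequality gives relative error at most $0.1$ with conditional probability at least $0.95$. The procedure is therefore accurate on $\mathcal P_1$, and it uses at most $(1+n_0)J$ queries. ∎
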